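# Learning Linear Non-Gaussian Polytrees and DAGs in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard algorithms for learning linear non-Gaussian acyclic models (LiNGAMs) examine all pairs of variables, even when the graph is a polytree. We show that this is unnecessary for generic errors. If arbitrary sub-Gaussian error distributions are slightly perturbed at random, then a nondegenerate polytree model on $p$ vertices can be recovered exactly in time $p^{1+o(1)}$. The same holds for directed acyclic graphs of bounded in-degree, without faithfulness, when boundedly many errors account for most of the variance of each variable. The algorithm matches complex zeros of univariate moment generating functions and forms no joint moment. It uses $\exp(O(\sqrt{\log p}))$ observations of each variable, which need not be paired, and we prove that $\exp(\Omega(\sqrt{\log p}))$ are necessary for unpaired data. In contrast, learning a polytree from covariance entries requires $\Omega(p^2)$ of them.

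## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) behind observational data. When the structural equations are linear and the errors are independent and non-Gaussian, this graph is identifiable (Shimizu et al., 2006). High-dimensional theory for these models has concentrated on the sample size (Wang and Drton, 2020; Zhao et al., 2022; Oh et al., 2025). The running time of the resulting methods is at least quadratic in the number $p$ of variables.

Tramontano, Monod and Drton (2022) obtained a much more scalable method by restricting the graph to a polytree. Following Rebane and Pearl (1987), they find the skeleton with the algorithm of Chow and Liu (1968). They then orient each edge by a rank condition on cumulants. Orientation is linear in $p$, but the skeleton requires every correlation. Their first open question is how to avoid this step, and whether the covariance queries that Lugosi et al. (2021) use for undirected trees extend to polytrees.

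The difficulty is that almost all pairs of variables in a polytree may be independent. Locating one correlated pair among $p$ variables is the light bulb problem. Its subquadratic algorithms (Valiant, 2015; Karppa et al., 2018) would not go below $p^{4/3}$ even with optimal matrix multiplication.

We show that covariance queries cannot break the quadratic barrier, and that non-Gaussianity can. Tramontano et al. assume generic error cumulants. We make genericity quantitative in the manner of smoothed analysis (Spielman and Teng, 2004): the model is chosen first, and then each error distribution is moved at random by at most $\eta$ in total variation. Our results are as follows.

- All total causal effects above a fixed threshold can be found in time $p\,\eta^{-C}e^{C\sqrt{\log p}}$ (Theorem 4.3). Polytrees, and DAGs of bounded in-degree that satisfy our variance condition, are recovered exactly in this time (Corollary 4.4). For $\eta=p^{-o(1)}$, this is within a factor $p^{o(1)}$ of the time needed to write down a tree.
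- The algorithm needs only a separate sample of each variable. For such data and fixed $\eta$, the sample complexity of polytree recovery is $\exp(\Theta(\sqrt{\log p}))$ (Theorem 5.1).
- Learning a polytree takes $\Omega(p^2)$ covariance queries. Without the perturbation, it takes $\Omega(p^2)$ queries even if each returns the exact joint law of a bounded number of variables (Proposition 5.2).

These are asymptotic results. The constant $C$ is large, and we make no claim about performance at practical sizes.

The closest earlier idea is due to Sturma et al. (2023), who link unpaired domains by matching error distributions. They first separate the errors by independent component analysis within each domain, which is impossible for a domain with one variable. Unlinked regression also works with marginal laws, but takes the response as given and the noise law as fixed (Azadkia and Balabdaoui, 2024; Balabdaoui et al., 2025). Zeros are a classical tool for factoring distributions (Linnik and Ostrovskii, 1977) and for blind deconvolution (Lane and Bates, 1987). What we need to prove is that a subpolynomial sample locates enough zeros to distinguish $p$ errors, although zeros can cluster and are then unstable. We must also match them without comparing all pairs.

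Section 2 introduces the model. Section 3 studies the zeros at the population level, and Section 4 gives the algorithm and its guarantees. Lower bounds follow in Section 5 and open questions in Section 6. All proofs are in Appendix A.

## 2 Linear Non-Gaussian Structural Causal Models

Let $G=(V,E)$ be a DAG on $V=[p]$, with $p\ge2$, and let $\operatorname{pa}(j)$ be the set of parents of $j$. The DAG is a *polytree* if its skeleton is a tree.

### 2.1 Structural Equations

We consider the model
$$X=(I-\Lambda)^{-\top}\varepsilon,$$
where $\Lambda=(\lambda_{ij})$ has support $E$ and the errors are independent and centered. The entry $t_{ij}$ of $T=(I-\Lambda)^{-1}$ is the *total effect* of $i$ on $j$. Write $\varepsilon_s=\omega_s\tilde\varepsilon_s$, where $\omega_s>0$ and $\tilde\varepsilon_s$ has variance one. With $b_{sj}=\omega_st_{sj}$,
$$X_j=\sum_s b_{sj}\tilde\varepsilon_s,\qquad \operatorname{var}X_j=\sum_s b_{sj}^2 .$$

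We use two assumptions, with constants $\omega,\beta,\theta\in(0,1]$.

**(A1)** For all $j$, $\operatorname{var}X_j\le1$ and $\omega_j\ge\omega$.

**(A2)** For all $j$, $\sum_{s:\,|b_{sj}|<\beta}b_{sj}^2\le\theta$.

Call $s$ *strong for* $j$ if $|b_{sj}|\ge\beta$. At most $\beta^{-2}$ vertices are strong for $j$, and (A2) says that the others contribute little variance. The value of $\theta$ is fixed in (3.1) below, while $\beta$ may be any positive constant. For example, if $\sum_s|t_{sj}|\le H$ for all $j$, then (A1) implies (A2) with $\beta=\theta/H$. Effects along different paths are allowed to cancel.

### 2.2 Generic Errors

For $\sigma\ge1$, let $\mathcal P_\sigma$ be the set of laws with mean zero and variance one whose moment generating function is at most $e^{\sigma^2x^2}$ at every real $x$. Put $a_k=4^{-k}/\sqrt{k!}$.

**Lemma 2.1.** *For every sequence $\xi=(\xi_k)_{k\ge3}$ in $[-1,1]$, the function*
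$$e^{z^2/2}+e^{3z^2/8}\sum_{k\ge3}\xi_ka_kz^k$$
*is the moment generating function of a law $Q_\xi\in\mathcal P_1$. This law has $N(0,1/2)$ as a convolution factor.*

**Definition 2.2.** Fix $\Lambda$, the scales $\omega_s$, base laws $P_1,\dots,P_p\in\mathcal P_\sigma$, and $\eta\in(0,1]$. In the *$\eta$-perturbed model*, numbers $\xi_{sk}$ are drawn once, independently and uniformly from $[-1,1]$, and then
$$\tilde\varepsilon_s\sim(1-\eta)P_s+\eta Q_{\xi_s}.$$

The perturbed laws remain in $\mathcal P_\sigma$. The graph, the coefficients and the covariance matrix are unchanged, while each error cumulant of order at least three receives a small random shift. The base laws may be identical, discrete or Gaussian. Neither they nor the $\xi_{sk}$ are known to the learner.

### 2.3 Polytree Models

For polytrees with edge coefficients bounded away from zero, (A2) is automatic.

**Proposition 2.3.** *Let $G$ be a polytree. Assume (A1), and that $|\lambda_{ij}|\ge\rho$ on all edges, where $\rho\in(0,1]$. Then all in-degrees are at most $(\rho\omega)^{-2}$. For every $\theta$, (A2) holds with a $\beta$ that depends only on $\theta,\rho,\omega$.*

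## 3 Learning Non-Gaussian Models from Zeros

### 3.1 Zeros of the Marginals

Let $f_s(z)=\mathbb E[e^{z\tilde\varepsilon_s}]$ for $z\in\mathbb C$. By independence,
$$\mathbb E[e^{zX_j}]=\prod_sf_s(b_{sj}z).$$
Thus each error leaves a rescaled copy of its zeros in every variable on which it has a nonzero total effect. The following example motivates the algorithm.

**Example.** Take the edges $1\to2$, $2\to3$ and $1\to3$, with coefficients such that $t_{13}=0$. Then $X_1$ carries the zeros of $f_1$, $X_2$ those of $f_1$ and $f_2$, and $X_3$ those of $f_2$ and $f_3$. Barring coincidences, only vertex 3 has a group of zeros that occurs in no other variable. Once vertex 3 is removed, vertex 2 has such a group, and then vertex 1 does. This assigns each group to its own vertex. The factors by which the groups are rescaled elsewhere are the total effects.

A sub-Gaussian law that is not Gaussian has at least one zero, by Hadamard factorization. To distinguish $p$ errors at low precision we need many zeros. Let $\mathbb D_r=\{z:|z|\le r,\ \operatorname{Im}z\ge0\}$.

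**Proposition 3.1.** *There is $C_0=C_0(\sigma)\ge1$ such that, for every integer $k\ge\max\{1,\log(1/\eta)\}$, the function $f_s$ has at least $k$ distinct zeros in $\mathbb D_{C_0\sqrt k}$ with probability at least $1-e^{-k^2}$.*

The exponent is that of the hole probability of Gaussian entire functions (Sodin and Tsirelson, 2005). Here the coefficients are bounded and the base law is arbitrary.

### 3.2 Shared Zeros Determine Effects

From now on we assume (A1) and fix an integer
$$m\ge\max\{\sqrt{\log p},\ \log(1/\eta)\}$$
and a threshold $\tau>0$. Decreasing $\beta$ and $\tau$ if necessary, we take $\tau\le\beta\le\omega$. Define
$$\theta=\frac{\omega^2}{640\sigma^2C_0^2},\quad \ell=100\lceil\beta^{-2}\rceil m,\quad R=\frac{4C_0\sqrt{2\ell}}{\omega},\quad A=\frac{16\sigma^2R^2}{\tau^2m},\quad L=23A.\tag{3.1}$$
The numbers $A$ and $L$ do not depend on $m$. Unless stated otherwise, constants $C$ and those hidden in $O(\cdot)$ depend only on $\sigma,\omega,\beta,\tau$.

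We work with the rescaled functions
$$g_{sj}(z)=f_s(b_{sj}Rz),\qquad F_j(z)=\mathbb E[e^{RzX_j}]=\prod_sg_{sj}(z),$$
and write $Z_{sj}$ for the set of zeros of $g_{sj}$ in $\mathbb D_{1/2}$.

Let $\mathcal F$ be the class of entire functions $F$ with $F(0)=1$ and $|F|\le e^{Am}$ on $\{|z|\le4\}$. For real $t$ with $|t|\ge\tau$, it contains $F_j(\cdot/t)$ and every partial product of the factors $g_{sj}(\cdot/t)$. By Jensen's formula, a member of $\mathcal F$ has at most $Am/\log2\le2Am$ zeros in $\{|z|\le2\}$. By Cauchy's estimate, it is $e^{Am}$-Lipschitz on $\{|z|\le3\}$.

A function can be very small at a point that is not very close to any zero. The next lemma shows that this cannot happen at many points of a suitably dispersed set.

**Definition 3.2.** For $0<\gamma<1$, a finite subset of $\mathbb D_{1/2}$ is *$\gamma$-spread* if it can be listed as $w_1,w_2,\dots$ with $\prod_{l'<l}|w_l-w_{l'}|\ge\gamma$ for every $l$.

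Since $\mathbb D_{1/2}$ has diameter one, subsets of a $\gamma$-spread set are $\gamma$-spread, and its points are at least $\gamma$ apart.

**Lemma 3.3.** *Let $F$ belong to $\mathcal F$ or be a monic polynomial of degree at most $3Am$. Let $\gamma\le e^{-m}$, and let $S$ be a $\gamma$-spread set on which $|F|\le\gamma^L$. Then, with fewer than $m$ exceptions, each point of $S$ is within $\gamma/3$ of a zero of $F$. If $F\in\mathcal F$, then $|S|\le3Am$.*

The main population result says that approximate vanishing at $6m$ zeros of one error already determines the scale at which that error enters a variable.

**Proposition 3.4.** *There is a constant $D\ge4A+5$ such that, with $\delta=e^{-Dm}$, the following statements hold simultaneously with probability at least $1-e^{-m^2}/2$ over the perturbation.*

1. *For every $i$, the set $Z_{ii}\cap\mathbb D_{1/4}$ has at least $2\ell$ points.*
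2. *If $s$ is strong for $i$, then $Z_{si}$ becomes $\delta$-spread after fewer than $m$ points are deleted.*
3. *Let $s$ be strong for $i$, let $j\in V$, and let $t$ be real with $\tau\le|t|\le1/\tau$. If $|F_j(w/t)|\le\delta^L$ at $6m$ points $w\in Z_{si}$, then $|t-b_{sj}/b_{si}|\le\sqrt\delta$.*

## 4 Learning Non-Gaussian Models from Data

For each $j$ we observe $n$ independent copies $X_j^{(1)},\dots,X_j^{(n)}$ of $X_j$. The samples of different variables may depend on each other in any way. In particular, they may come from the same units or from entirely different ones.

### 4.1 Locating the Zeros

Put $\delta_0=\delta$, $\delta_{k+1}=\delta_k^{L+1}$ and $h=\delta_4$. Then $1/h=e^{O(m)}$, and
$$100e^{Am}\delta_{k+1}\le\delta_k^L,\qquad \sqrt\delta\le\min\{\tau/2,\,e^{-m}\}.\tag{4.1}$$
Choose an $h$-net $\mathcal G$ of $\mathbb D_{1/2}$ and a $\tau h$-net $\mathcal T$ of $\{t\in\mathbb R:\tau\le|t|\le1/\tau\}$, with $1\in\mathcal T$. Both nets lie in the sets they approximate and have size $e^{O(m)}$. We estimate $F_j$ by
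$$\hat F_j(z)=\frac1{n_0}\sum_{k=1}^{n_0}e^{RzX_j^{(k)}}\,\mathbf 1\{|X_j^{(k)}|\le y\}.$$

**Lemma 4.1.** *One can choose $y=O(\sqrt m)$ and $n_0=e^{O(m)}$ such that, for every value of the perturbation, with probability at least $1-e^{-m^2}/2$,*
$$|\hat F_j(z/t)-F_j(z/t)|\le h\qquad\text{for all } j\in V,\ z\in\mathcal G,\ t\in\mathcal T.$$

For $j\in V$ and $t\in\mathcal T$, we build a *sketch* $S(j,t)$ by a greedy rule in the spirit of Leja (1957). Start with $S=\emptyset$, scan $\mathcal G$ once, and add $z$ to $S$ whenever
$$|\hat F_j(z/t)|\le\delta_3\qquad\text{and}\qquad\prod_{w\in S}|z-w|\ge\delta_2 .$$
The result is $\delta_2$-spread. Set $K_i=S(i,1)\cap\mathbb D_{1/3}$.

Next, divide the plane into half-open square *cells* of side $\delta_1$. Let $N(j,t)$ be the union of the cells that meet $S(j,t)$ and their eight neighbors. It contains all points within $\delta_1$ of $S(j,t)$, and only points within $3\delta_1$ of it.

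For the analysis, say that $U\subseteq K_i$ *comes from* $s$ if $s$ is strong for $i$ and there is an injection $w\mapsto w^\circ$ from $U$ to $Z_{si}$ with $|w-w^\circ|\le\delta_1/3$.

**Lemma 4.2.** *Assume (A2) and the conclusions of Proposition 3.4 and Lemma 4.1. Then every sketch has at most $3Am$ points, and the following hold for all $i,j$.*

1. *Some $\ell$-element subset of $K_i$ comes from $i$.*
2. *After at most $\ell/10+m$ points are deleted, $K_i$ splits into at most $\beta^{-2}$ sets that come from distinct vertices.*
3. *If $U\subseteq K_i$ comes from $s$ and $|U\cap N(j,t)|\ge6m$, then $|t-b_{sj}/b_{si}|\le\sqrt\delta$.*
4. *If $U\subseteq K_i$ comes from $s$ and $|b_{sj}/b_{si}|\ge\tau$, then $|U\setminus N(j,t)|<2m$ for some $t\in\mathcal T$.*

### 4.2 Learning Effects and Graphs Consistently

The algorithm removes vertices one at a time, as a peeling decoder does (Luby et al., 2001). Vertices not yet removed are *active*. A *block* of $i$ is an $\ell$-element subset $B\subseteq K_i$. It is *private* if $|B\cap N(j,t)|<6m$ for all active $j\ne i$ and all $t\in\mathcal T$.

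**Algorithm 1** (ZeroPeeling)

1. Compute all sketches. Declare all vertices active and set $\hat T=0$, stored as a sparse matrix.
2. While some active vertex $i$ has a private block, store one such block as $B_i$ and remove $i$.
3. For every triple $(i,j,t)$ with $|B_i\cap N(j,t)|\ge\ell/2$, set $\hat t_{ij}=t$. If several $t$ qualify, keep any one.
4. Return $\hat T$.

We count arithmetic operations, comparisons, rounding and evaluations of the exponential at unit cost.

**Theorem 4.3.** *Consider an $\eta$-perturbed model on any DAG that satisfies (A1) and (A2), with $\theta=\theta(\sigma,\omega)$ as in (3.1). For every $\tau>0$ there is $C=C(\sigma,\omega,\beta,\tau)$ with the following property. Let $m\ge\max\{\sqrt{\log p},\log(1/\eta)\}$ be an integer and let $n\ge e^{Cm}$. With probability at least $1-e^{-m^2}$ over the perturbation and the data, Algorithm 1 runs in time $pe^{Cm}$ and returns a matrix with*
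$$\max_{i,j}|\hat t_{ij}-t_{ij}|\le\tau .$$
*On the same event, each column of $\hat T$ has at most $C$ nonzero entries, and each nonzero entry is within $e^{-m}$ of the true total effect.*

An edge can have total effect zero. It can nevertheless be recovered from $\hat T$ by a local computation.

**Corollary 4.4.** *Suppose in addition that all in-degrees are at most $d$ and that $|\lambda_{ij}|\ge\rho$ on all edges. Then $G$ can be recovered exactly, with probability at least $1-1/p$, from*
$$n=\big\lceil\eta^{-C}e^{C\sqrt{\log p}}\,\big\rceil\ \text{ observations per variable, in time }\ p\,\eta^{-C}e^{C\sqrt{\log p}},$$
*where $C=C(\sigma,\omega,\beta,d,\rho)$. For polytrees, this holds under (A1) and $|\lambda_{ij}|\ge\rho$ alone, with $C=C(\sigma,\omega,\rho)$.*

**Computational Complexity.** Steps 2 and 3 do not loop over pairs of vertices. A set $N(j,t)$ consists of $O(m)$ cells, so all its subsets of cells can be listed in time $e^{O(m)}$ and used as dictionary keys. Step 2 needs only the *number* of active vertices that list a key. The bound therefore holds even when one error has a large effect on all $p$ variables.

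## 5 Lower Bounds

Informally, the sample size arises because $\log n$ zeros, each known to $\log n$ digits, carry $(\log n)^2$ digits, while naming a parent takes $\log p$ digits. The next theorem shows that no other use of unpaired data does better, however diverse the errors are.

**Theorem 5.1.** *Fix any model on $[p-1]$ with standardized errors in $\mathcal P_\sigma$ and variances at most one. Add a leaf $X_p=\lambda X_J+\varepsilon_p$, where $J$ is uniform on $[p-1]$, the law of $\varepsilon_p$ has $N(0,\nu^2)$ as a convolution factor, and $0<|\lambda|\le\nu/(3\sigma)$. Suppose that everything except $J$ is known, and that the $p$ samples have size $n\ge2$ and are independent given $J$. Then every estimator satisfies*
$$\mathbb P(\hat J=J)\le\frac1n+\frac{\exp(C\log^2n)}{p-1},$$
*where $C$ is a universal constant.*

The theorem applies to perturbed polytree models, conditionally on the perturbation. Take $P_p=N(0,1)$, $\omega_p=1/2$ and $\lambda=1/(9\sigma)$, so that $\nu^2=1/8$ by Lemma 2.1. Hence, for fixed $\eta$, $\omega\le1/2$ and $\rho\le1/(9\sigma)$, the polytrees of Corollary 4.4 have unpaired sample complexity
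$$\exp\big(\Theta(\sqrt{\log p})\big).$$

We now turn to query algorithms. A *$K$-query* names at most $K$ variables and returns their exact joint law. Queries may be adaptive and randomized.

**Proposition 5.2.** *Let $p=4q-2$ with $q\ge2$. There are $q(q-1)$ polytree models with distinct skeletons, maximum degree three, unit coefficients and bounded log-concave errors, all satisfying (A1) with $\omega=1/2$, that have the following property. For a uniformly chosen model, an algorithm making at most $Q$ $K$-queries finds the skeleton with probability at most*
$$\frac{2K^2Q+1}{q(q-1)}.$$

Perturbation does not change covariances, so the case $K=2$ also applies to covariance queries in perturbed models. The approach of Lugosi et al. (2021) therefore has no subquadratic extension to all polytrees. The models in Proposition 5.2 also share their univariate marginals, so Theorem 4.3 fails if the perturbation is omitted.

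## 6 Conclusion

Non-Gaussianity is normally used to orient dependencies that have already been found. For generic errors it also locates them, which removes the quadratic search from LiNGAM learning. Several questions remain.

*Can the tails be heavier?* Our proofs need entire moment generating functions with sub-Gaussian growth. They do not cover all the log-concave errors of Tramontano et al. (2022), such as gamma errors.

*Is (A2) necessary?* It prevents the zeros of many weak errors from imitating one strong error. We do not know whether Theorem 4.3 holds without it.

*Can paired data give almost linear time with a polylogarithmic sample?* Theorem 5.1 shows that such an algorithm would have to use the pairing.

## A Lemmas and Proofs

### A.1 Section 2

*Proof of Lemma 2.1.* Let $\varphi_v$ be the $N(0,v)$ density and $\mathrm{He}_k$ the probabilists' Hermite polynomials. Cramér's inequality states that $|\mathrm{He}_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). Since $e^{x^2/4}\varphi_1(x)=\sqrt2\varphi_2(x)$, the function
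$$\varphi_2+\sum_{k\ge3}2^{-k}\xi_k\,\mathrm{He}_k\,\varphi_1/\sqrt{k!}$$
lies between $\varphi_2/2$ and $3\varphi_2/2$. It integrates to one, so it is the density of a variable $Y$.

Let $Q_\xi$ be the law of $Y/2$ plus an independent $N(0,1/2)$ variable. The identity $\int e^{zx}\mathrm{He}_k(x)\varphi_1(x)\,dx=z^ke^{z^2/2}$ gives the stated moment generating function, and hence mean zero and variance one. The density of $Q_\xi$ is at most $3\varphi_1/2$. Integrating the nonnegative function $u\mapsto e^{xu}-1-xu$ bounds the moment generating function by $1+\frac32(e^{x^2/2}-1)\le e^{x^2}$. ∎

*Proof of Proposition 2.3.* In a polytree, distinct parents of $j$ depend on disjoint sets of errors. Thus $\operatorname{var}X_j=\omega_j^2+\sum_{i\in\operatorname{pa}(j)}\lambda_{ij}^2\operatorname{var}X_i$, which gives the bound on the in-degree.

Let $v_j(k)$ be the variance contributed to $X_j$ by errors at directed distance at least $k$. Then $v_j(0)=\operatorname{var}X_j$ and $v_j(k+1)=\sum_i\lambda_{ij}^2v_i(k)$. Since $\omega_j^2\ge\omega^2\operatorname{var}X_j$, induction gives $v_j(k)\le(1-\omega^2)^k\operatorname{var}X_j$. Errors at distance less than $k$ have $|b_{sj}|\ge\omega\rho^k$. Choose $k\ge1$ with $(1-\omega^2)^k\le\theta$ and put $\beta=\omega\rho^k$. ∎

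### A.2 Section 3

In the next two proofs, $f=f_s$, $\xi_k=\xi_{sk}$, and constants depend only on $\sigma$. We have $f(0)=1$ and $|f(z)|\le e^{\sigma^2|z|^2}$. The zeros $\zeta$ of $f$ are nonreal and come in conjugate pairs. Jensen's formula gives
$$J(r):=\sum_{|\zeta|<r}\log\frac r{|\zeta|}\le\sigma^2r^2.\tag{A.1}$$
In particular, all zeros have modulus at least $e^{-\sigma^2}$, and at most $6\sigma^2r^2$ have modulus at most $r$.

We first prove a Kac–Rice bound. Interpolation is used in a related way for Gaussian analytic functions by Nazarov and Sodin (2012).

**Lemma A.1.** *Almost surely, all zeros of $f$ are simple. If $q\ge1$ is an integer and $r^2\ge\max\{q,\log(1/\eta)\}$, then every measurable $u\ge0$ satisfies*
$$\mathbb E\sum_w\frac{u(w)}{\prod_{l=1}^q|f'(w_l)|}\le e^{Cr^2q}\int_{\mathbb D_r^q}u,$$
*where the sum is over ordered $q$-tuples of distinct zeros in $\mathbb D_r$.*

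*Proof.* Condition on $\xi_k$ for $k>2q+2$, and write
$$Y(z):=\frac{e^{-3z^2/8}f(z)}{\eta z^3}=c(z)-H(z),\qquad c(z)=\sum_{k=3}^{2q+2}a_k\xi_kz^{k-3}.$$
Here $H$ is fixed, holomorphic off the origin, and commutes with conjugation. Identify $c$ with its coefficient vector in $\mathbb R^{2q}$, which is uniform on a box. For $k\le2q+2\le4r^2$ we have $1/a_k\le(4\sqrt k)^k\le(8r)^k$. The density of $c$ is therefore at most $(8r)^{2q^2+5q}$.

Distinct points $w_1,\dots,w_q$ of the open upper half-plane are zeros of $f$ exactly when $c=\Psi(w)$. Here $\Psi(w)$ is the real polynomial of degree less than $2q$ that interpolates $H$ at all $w_l$ and $\bar w_l$.

Let $\Pi(z)=\prod_l(z-w_l)(z-\bar w_l)$. The Vandermonde determinant of its roots has modulus $\prod_l|\Pi'(w_l)|$. So the real-linear map $c\mapsto(c(w_l))_l\in\mathbb C^q$ has determinant of modulus $2^{-q}\prod_l|\Pi'(w_l)|$. Differentiating the equations $c(w_l)=H(w_l)$ gives
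$$|\det D\Psi(w)|=\prod_l\frac{2|Y'(w_l)|^2}{|\Pi'(w_l)|}.$$
For $q=1$, a multiple zero makes $c$ a critical value of $\Psi$. By Sard's theorem, this has probability zero.

Now let $w\in\mathbb D_r^q$, with $\Psi(w)$ in the box. The corresponding $f$ obeys the bounds stated before the lemma. Since $|w_l|\ge e^{-\sigma^2}$ and $1/\eta\le e^{r^2}$, we have $|Y'(w_l)|\le e^{Cr^2}|f'(w_l)|$. The maximum principle for the entire function $f/\Pi$ on $\{|z|\le2r\}$ gives $|f'(w_l)/\Pi'(w_l)|\le e^{4\sigma^2r^2}r^{-2q}$. Hence
$$\frac{|\det D\Psi(w)|}{\prod_l|f'(w_l)|}\le e^{Cr^2q}\,r^{-2q^2}.$$
By the area formula, the conditional expectation of the sum is at most
$$(8r)^{2q^2+5q}\,e^{Cr^2q}\,r^{-2q^2}\int u.$$
The powers $r^{\pm2q^2}$ cancel, and $q\le r^2$ gives the claim. ∎

*Proof of Proposition 3.1.* Put $r=C_0\sqrt k$ and $d=\lfloor r^2/400\rfloor$. For large $C_0$ we have $d\ge\max\{12,8k\}$. Expand $zf'(z)/f(z)=\sum_{j\ge1}u_j(z/r)^j$ near zero, and consider the Hankel determinants
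$$H_l=\det(u_{a+b+1})_{a,b=1}^l,\qquad H_0=1 .$$
We show that $|H_d|$ is likely to be large, and that this forces many zeros.

*The determinant is large.* For $j\ge3$, the coefficient $u_j$ equals $j\eta a_jr^j\xi_j$ plus a function of $\xi_3,\dots,\xi_{j-1}$. For $j\le3d$ we have $4\sqrt j\le r/e$, so $a_jr^j\ge e^j$. The entry $u_{2l+1}$ occurs only in the corner of the $l$th matrix. Given $\xi_3,\dots,\xi_{2l}$, the determinant $H_l$ is thus affine in $\xi_{2l+1}$, with slope of modulus at least $\eta e^{2l+1}|H_{l-1}|$.

A uniform variable $\xi$ on $[-1,1]$ has $\mathbb E|\xi-x|^{-1/2}\le2$ for every real $x$. By induction,
$$\mathbb E|H_d|^{-1/2}\le2^d\eta^{-d/2}e^{-d^2/2}.$$
Markov's inequality and $\log(1/\eta)\le d/8$ now give
$$\mathbb P\big(|H_d|\le e^{d^2/2}\big)\le2^d\eta^{-d/2}e^{-d^2/4}\le e^{-d^2/8}\le e^{-k^2}.$$

*A large determinant forces zeros.* Let $M\le6\sigma^2r^2$ be the number of zeros with $|\zeta|<r$, and put $x_\zeta=r/\zeta$ for these zeros. Comparing Taylor coefficients in the Poisson–Jensen formula gives
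$$u_j=E_j-\sum_\zeta x_\zeta^{\,j},\qquad E_j=\sum_\zeta(\bar\zeta/r)^j+\frac j\pi\int_0^{2\pi}\log|f(re^{\mathrm i\phi})|\,e^{-\mathrm ij\phi}\,d\phi .$$
On this circle, $\log|f|$ is at most $\sigma^2r^2$ and has nonnegative mean. Its mean absolute value is therefore at most $2\sigma^2r^2$. So $|E_j|\le Cr^4$ for $j\le3d$.

Define matrices by $\mathsf E_{ab}=E_{a+b+1}$, $\mathsf U_{a\zeta}=x_\zeta^{a+d+1}$ and $\mathsf V_{b\zeta}=x_\zeta^{b-d}$, for $a,b\le d$. Then
$$H_d=\det(\mathsf E-\mathsf U\mathsf V^\top)=\det\begin{pmatrix}\mathsf E&\mathsf U\\ \mathsf V^\top&I\end{pmatrix}.$$
Entries in the first $d$ columns have modulus at most $Cr^4$. Entries in column $\zeta$ have modulus at most $|x_\zeta|^{2d+1}$. Hadamard's inequality yields
$$|H_d|\le(d+M)^{(d+M)/2}(Cr^4)^de^{(2d+1)J(r)}\le\exp\{Cr^2\log r+3dJ(r)\}.$$
For large $C_0$, the event $|H_d|>e^{d^2/2}$ thus implies $J(r)\ge d/7$. By (A.1),
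$$J(r)\le J\Big(\frac r{100\sigma}\Big)+M\log(100\sigma)\le\frac d{14}+M\log(100\sigma).$$
Hence $M\ge d/(14\log(100\sigma))\ge2k$ for large $C_0$. Half of these zeros lie in $\mathbb D_r$, and almost surely they are distinct. ∎

*Proof of Lemma 3.3.* If $P$ is monic of degree $k\ge1$, the set $\{|P|\le a\}$ has logarithmic capacity $a^{1/k}$ (Ransford, 1995, Theorem 5.2.5). Thus every probability measure $\mu$ on this set satisfies
$$\iint\log|z-z'|\,d\mu(z)\,d\mu(z')\le\frac1k\log a.\tag{A.2}$$

In the polynomial case, put $P=F$. For $F\in\mathcal F$, let $P$ be the monic polynomial whose zeros are those of $F$ in $\{|z|\le2\}$, with multiplicity. Its degree is $k\le Am/\log2$. The quotient $F/P$ has modulus at most $e^{Am}$ on $\{|z|\le4\}$, and at least $2^{-k}\ge e^{-Am}$ at the origin. Harnack's inequality for $Am-\log|F/P|$ on $\{|z|<2\}$ gives $|F/P|\ge e^{-5Am}$ on $\{|z|\le1\}$. In both cases, $k=\deg P\le3Am$ and $|P|\le e^{5Am}\gamma^L$ on $S$.

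Suppose that $w_1,\dots,w_m\in S$ are at distance more than $\gamma/3$ from all zeros of $F$. On the circle of radius $\gamma/3$ about $w_l$,
$$|P|\le2^k|P(w_l)|\le e^{8Am}\gamma^{23A}\le\gamma^{15A}<1 .$$
In particular, $k\ge1$. Let $\mu$ be the average of the uniform laws on these $m$ circles. Each circle paired with itself contributes $m^{-2}\log(\gamma/3)$ to the integral in (A.2). By subharmonicity, an ordered pair of different circles contributes at least $m^{-2}\log|w_l-w_{l'}|$. Since $\prod_{l<l'}|w_l-w_{l'}|\ge\gamma^m$, we obtain
$$\frac1m\log\frac{\gamma^3}3\le\frac{15A}k\log\gamma\le\frac5m\log\gamma .$$
This means $\gamma^2\ge1/3$, contradicting $\gamma\le e^{-1}$.

Finally, each zero is within $\gamma/3$ of at most one point of $S$. For $F\in\mathcal F$, this gives $|S|\le2Am+m\le3Am$. ∎

*Proof of Proposition 3.4.* Apply Proposition 3.1 with $k=2\ell$, noting that $C_0\sqrt{2\ell}=\omega R/4\le b_{ii}R/4$. Statement 1 fails with probability at most $pe^{-4\ell^2}\le e^{-m^2}/4$.

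*Exceptional events.* Fix $s,i,j$ with $s$ strong for $i$. Put $g=g_{si}$ and $\varrho=1/(\beta\tau)$. Use Lemma A.1 with $r=|b_{si}|R\varrho$, for which $2m\le r^2\le Cm$. After rescaling, and conjugating if $b_{si}<0$, it gives
$$\mathbb E\sum_w\frac{u(w)}{\prod_l|g'(w_l)|}\le e^{Cm^2}\int_{\mathbb D_\varrho^q}u,\qquad q\le2m,\tag{A.3}$$
for $q$-tuples of distinct zeros of $g$ in $\mathbb D_\varrho$. Since $|g'|\le e^{Cm}$ there, (A.3) also holds without the denominator, after enlarging $C$.

Let $\mathcal L$ be the union of the real axis, the imaginary axis, and the lines $\mathbb R\zeta$ through the zeros $\zeta$ of $\prod_{s'\ne s}g_{s'j}$ with $|\zeta|\le1/\tau$. There are at most $2Am+2$ lines, and they are independent of $\xi_s$. Consider the following events.

- (E1) At $m$ points of $Z_{si}$, we have $|g'|\le\sqrt\delta$.
- (E2) There are $m$ points of $Z_{si}$ within $\delta$ of $\mathcal L$.
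- (E3) There are $2m$ distinct zeros $w_1,v_1,\dots,w_m,v_m$ of $g$ in $\mathbb D_\varrho$ such that each $w_l$ is within $\delta$ of $\mathbb Rv_l\cup\mathbb R\bar v_l$.

By (A.3) with $u=1$, event (E1) has probability at most $e^{Cm^2}\delta^{m/2}$. The configurations in (E2), given $\mathcal L$, have volume at most $(Cm\delta)^m$. Those in (E3) have volume at most $(C\delta)^m$. So each of these two events has probability at most $e^{Cm^2}\delta^m$.

There are at most $p^3\le e^{3m^2}$ triples, and $C$ does not depend on $D$. For large $D$, the union of all these events has probability at most $e^{-m^2}/4$. Assume that none occurs.

*Statement 2.* Delete the points of $Z_{si}$ at which $|g'|\le\sqrt\delta$. Let $\Pi$ be the monic polynomial whose roots are the remaining points. The maximum principle for $g/\Pi$ on $\{|z|\le2\}$ gives $|\Pi'(w)|\ge e^{-Am}|g'(w)|\ge\delta$ at each remaining point. All factors of $|\Pi'(w)|$ are at most one, so these points are $\delta$-spread.

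*Statement 3.* Start from the $6m$ given points. Discard fewer than $m$ by statement 2, fewer than $m$ by Lemma 3.3, and fewer than $m$ because (E2) fails. We are left with a $\delta$-spread set $W$ of at least $3m$ points. Each $w\in W$ is farther than $\delta$ from $\mathcal L$ and within $\delta/3$ of a zero $w'$ of $F_j(\cdot/t)$.

Since $w'\notin\mathcal L$ and $|w'/t|\le1/\tau$, the point $w'/t$ must be a zero of $g_{sj}$. Equivalently,
$$g(\kappa w')=0,\qquad\text{where }\kappa=\frac{b_{sj}}{b_{si}t}.$$
Here $0<|\kappa|\le\varrho$ and $\operatorname{Im}w'>0$. Define $v(w)=\kappa w'$ if $\kappa>0$, and $v(w)=\kappa\overline{w'}$ if $\kappa<0$. Then $v(w)$ is a zero of $g$ in $\mathbb D_\varrho$, and $w$ is within $\delta$ of $\mathbb Rv(w)\cup\mathbb R\overline{v(w)}$. The map $v$ is injective because the points of $W$ are $\delta$ apart.

Suppose that $v$ has no fixed point. Each pair $(w,v(w))$ shares a point with at most two other such pairs. We can then select $m$ disjoint pairs, and (E3) occurs. Hence $v(w)=w$ for some $w$.

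For this $w$, the real parts of $w$ and $w'$ have the same sign, since $|\operatorname{Re}w|>\delta$. So $\kappa>0$ and $\kappa w'=w$. The Lipschitz bound for $g$ and $g(0)=1$ give $|w|\ge e^{-Am}$, and hence $|w'|\ge e^{-Am}/2$. Therefore
$$\Big|t-\frac{b_{sj}}{b_{si}}\Big|=|t|\,\frac{|w-w'|}{|w'|}\le\frac{\delta e^{Am}}\tau\le\sqrt\delta ,$$
where we used $1/\tau\le e^{Am}$ and $D\ge4A$. ∎

### A.3 Section 4

*Proof of Lemma 4.1.* We have $\mathbb E[e^{xX_j}]\le e^{\sigma^2x^2}$, so $\mathbb P(|X_j|>y)\le2e^{-y^2/(4\sigma^2)}$. At arguments of modulus at most $1/(2\tau)$, Cauchy–Schwarz bounds the truncation bias by $2e^{Am-y^2/(8\sigma^2)}$. This is at most $h/2$ for some $y=O(\sqrt m)$.

The summands have modulus at most $M=e^{Ry/\tau}=e^{O(m)}$. By Hoeffding's inequality for real and imaginary parts, a deviation above $h/2$ has probability at most $4\exp\{-n_0h^2/(16M^2)\}$. There are $pe^{O(m)}\le e^{O(m^2)}$ evaluations. A union bound proves the claim for some $n_0=e^{O(m)}$. ∎

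*Proof of Lemma 4.2.* We first record two facts about sketches, using (4.1) throughout.

(S1) On $S(j,t)$ we have $|F_j(\cdot/t)|\le2\delta_3\le\delta_2^L$. By Lemma 3.3, the sketch has at most $3Am$ points. With fewer than $m$ exceptions, they are within $\delta_2/3$ of zeros of $F_j(\cdot/t)$.

(S2) Let $W$ be $\delta$-spread, with $|F_j(\cdot/t)|\le e^{Am}h$ on $W$. Then, with fewer than $m$ exceptions, the points of $W$ are within $\delta_1/3$ of $S(j,t)$.

To prove (S2), let $P$ be the monic polynomial with root set $S(j,t)$. For $w\in W$, take $z\in\mathcal G$ within $h$ of $w$. Then $|\hat F_j(z/t)|\le2e^{Am}h+h\le\delta_3$. Either $z$ was added to the sketch, or its product of distances was below $\delta_2$. Later factors are at most one, so $|P(z)|<\delta_2$ in both cases. As $P$ is $3Am$-Lipschitz on $\mathbb D_{1/2}$, we get $|P(w)|\le2\delta_2\le\delta_1^L$. Now apply Lemma 3.3 to $P$ with $\gamma=\delta_1$.

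*Statement 1.* By Proposition 3.4, $Z_{ii}\cap\mathbb D_{1/4}$ contains a $\delta$-spread set of at least $2\ell-m$ zeros of $F_i$. By (S2), at least $\ell$ of them are within $\delta_1/3$ of points of $S(i,1)$. These sketch points are distinct, because the zeros are $\delta$ apart. They lie in $\mathbb D_{1/3}$.

*Statement 2.* By (S1), with fewer than $m$ exceptions, the points of $K_i$ are within $\delta_2/3$ of zeros of $F_i$. By conjugate symmetry, we may take these zeros in $\mathbb D_{1/2}$. They are distinct, because $K_i$ is $\delta_2$-spread.

By (A2), the product of the $g_{si}$ over all $s$ that are not strong for $i$ is bounded by $e^{\sigma^2\theta R^2}$ on the unit disc. By Jensen's formula and (3.1), it has at most $2\sigma^2\theta R^2=\ell/10$ zeros in $\mathbb D_{1/2}$. Delete the corresponding points of $K_i$, together with the exceptions. Assign each remaining point to a strong $s$ for which its zero lies in $Z_{si}$.

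*Statement 3.* For $w\in U\cap N(j,t)$, the zero $w^\circ$ is within $4\delta_1$ of $S(j,t)$. Hence $|F_j(w^\circ/t)|\le2\delta_3+4e^{Am}\delta_1\le\delta^L$. Apply statement 3 of Proposition 3.4.

*Statement 4.* Put $t^*=b_{sj}/b_{si}$, so that $\tau\le|t^*|\le1/\beta\le1/\tau$. For $w\in U$ we have $g_{sj}(w^\circ/t^*)=g_{si}(w^\circ)=0$. Choose $t\in\mathcal T$ with $|t-t^*|\le\tau h$. The Lipschitz bound for $F_j(\cdot/\tau)$ gives
$$|F_j(w^\circ/t)|\le e^{Am}\,\tau\,|1/t-1/t^*|\le e^{Am}h.$$
Delete fewer than $m$ of the points $w^\circ$ to make them $\delta$-spread, and fewer than $m$ more by (S2). Each remaining $w$ is within $2\delta_1/3$ of $S(j,t)$, so it lies in $N(j,t)$. ∎

*Proof of Theorem 4.3.* The conclusions of Proposition 3.4 and Lemma 4.1 hold together with probability at least $1-e^{-m^2}$. Assume that they do. Numbered statements below refer to Lemma 4.2.

*Every vertex is removed.* Let $i$ be the last active vertex in a topological order. By statement 1, it has a block that comes from $i$. Every other active vertex $j$ has $b_{ij}=0$. If $N(j,t)$ contained $6m$ points of this block, statement 3 would give $|t|\le\sqrt\delta<\tau$, which is impossible for $t\in\mathcal T$. So the block is private, and Step 2 continues until no vertex is active.

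*Each $B_i$ contains a set of at least $4\ell/5$ points that comes from $i$.* We use induction on the order of removal. Intersect $B_i$ with the sets in statement 2. Suppose that a part coming from some $s\ne i$ has at least $8m$ points.

- If $s$ is still active, then $|b_{ss}/b_{si}|\ge\omega\ge\tau$. By statement 4, some $N(s,t)$ contains $6m$ points of $B_i$. This contradicts the privacy of $B_i$.
- If $s$ was removed earlier, then by induction $B_s$ contains a set of at least $8m$ points that comes from $s$. Also $|b_{si}/b_{ss}|\ge\beta\ge\tau$. By statement 4, some $N(i,t)$ contains $6m$ points of $B_s$. Since $i$ was active at that time, this contradicts the privacy of $B_s$.

Thus the number of points of $B_i$ outside the part coming from $i$ is at most $\ell/10+m+8m\beta^{-2}<\ell/5$.

*The output is accurate.* Note that $b_{ij}/b_{ii}=t_{ij}$. If $|B_i\cap N(j,t)|\ge\ell/2$, then $N(j,t)$ contains at least $3\ell/10\ge6m$ points of the part coming from $i$. By statement 3 and (4.1),
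$$|t-t_{ij}|\le\min\{\tau/2,e^{-m}\}.$$
In particular $|b_{ij}|\ge\omega\tau/2$, so at most $4/(\omega\tau)^2$ vertices $i$ qualify for each $j$. Conversely, if $|t_{ij}|\ge\tau$, statement 4 gives a $t$ with $|B_i\cap N(j,t)|\ge4\ell/5-2m\ge\ell/2$. So $\hat t_{ij}=0$ implies $|t_{ij}|<\tau$.

*Running time.* Step 1 takes time $pe^{O(m)}$. Let $\mathcal N_j$ be the family of all sets of cells that are contained in $N(j,t)$ for some $t$. It has at most $|\mathcal T|2^{27Am}=e^{O(m)}$ members. For $U\subseteq K_i$, let $[U]$ be the set of cells that meet $U$. Then $U\subseteq N(j,t)$ for some $t$ if and only if $[U]\in\mathcal N_j$. We store sets of cells as sorted lists in a balanced search tree. Each dictionary operation costs $e^{O(m)}$, because $\log p\le m^2$.

For Step 2, keep for each key the number of active $j$ whose family $\mathcal N_j$ contains it. For every $i$ and every $6m$-element subset $U\subseteq K_i$, register $i$ under the key $[U]$. A block of an active vertex $i$ is private exactly when each of its $6m$-element subsets $U$ has count $\mathbf 1\{[U]\in\mathcal N_i\}$. All blocks of one vertex can therefore be examined in time $e^{O(m)}$.

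Examine every vertex once at the start, and queue those with a private block. A private block stays private. When $j$ is removed, decrease the counts of the members of $\mathcal N_j$. When a count falls to one or zero, reexamine the active vertices registered under that key. No other change can create a private block. Each of the $pe^{O(m)}$ registrations triggers at most two examinations, so Step 2 takes time $pe^{O(m)}$.

For Step 3, store $i$ under $[U]$ for every $\ell/2$-element subset $U\subseteq B_i$. For every $(j,t)$, look up all sets of cells in $N(j,t)$. As shown above, each lookup returns at most $4/(\omega\tau)^2$ vertices. This step also takes time $pe^{O(m)}$. ∎

*Proof of Corollary 4.4.* Apply Theorem 4.3 with $m=\lceil\max\{\sqrt{\log p},\log(1/\eta)\}\rceil$ and a small constant $\tau$, chosen below. It remains to find each parent set from $\hat T$ in constant time.

Put $H=(1+1/\omega)^{2d}$. In a topological order, every principal submatrix of $T$ is unit triangular, with entries of modulus at most $1/\omega$. Back substitution on the support of $u$ gives
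$$\|u\|_1\le H\|Tu\|_\infty\qquad\text{if $u$ has at most $2d$ nonzero entries.}\tag{A.4}$$
Let $\Lambda_j$ be column $j$ of $\Lambda$ and $e_j$ the $j$th unit vector. Then $T\Lambda_j=Te_j-e_j$, so $\|\Lambda_j\|_1\le H':=H/\omega$.

For a parent $i$ of $j$,
$$\lambda_{ij}=t_{ij}-\sum_{k\in\operatorname{pa}(j)\setminus\{i\}}t_{ik}\lambda_{kj}.$$
If $\tau(1+H')<\rho$, then $|t_{ik}|>\tau$ for some $k\ne i$ in $\operatorname{pa}(j)\cup\{j\}$. This $k$ is a descendant of $i$, and $\hat t_{ik}\ne0$. Repeating the argument shows that every parent of $j$ reaches $j$ in at most $d$ steps along nonzero entries of $\hat T$. The columns of $\hat T$ have bounded support, so this leaves a bounded set of candidates.

Consider the vectors $u$ with entries in $\tau\mathbb Z$ and $\|u\|_1\le H'$ that are supported on at most $d$ candidates. Choose the one that minimizes $\|\hat T(e_j-u)-e_j\|_\infty$. This takes constant time. The objective differs from $\|T(\Lambda_j-u)\|_\infty$ by at most $(1+H')\tau$. Rounding $\Lambda_j$ toward zero gives an admissible vector $u$ with $\|T(\Lambda_j-u)\|_\infty\le d\tau/\omega$. By (A.4), the minimizer satisfies
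$$\|u-\Lambda_j\|_1\le H\big(d/\omega+2+2H'\big)\tau .$$
For small $\tau$ this is less than $\rho/2$, and then $\operatorname{pa}(j)=\{i:|u_i|>\rho/2\}$. The statement for polytrees follows from Proposition 2.3. ∎

### A.4 Section 5

*Proof of Theorem 5.1.* We use moment matching for Gaussian mixtures, as in the entropy bounds of Ghosal and van der Vaart (2001). Only the sample of $X_p$ carries information about $J$.

Apply $|x|^k\le(k/(ea))^ke^{a|x|}$ with $a=\sqrt{k/2}/\sigma$. This gives $\mathbb E|X_i|^k\le2(\sqrt2\sigma)^k\sqrt{k!}$. Hence
$$\mu_{ik}:=\frac{\mathbb E[(\lambda X_i/\nu)^k]}{\sqrt{k!}}\quad\text{satisfies}\quad|\mu_{ik}|\le2^{1-k}.$$
The density of $\lambda X_i/\nu+N(0,1)$ relative to $N(0,1)$ has the orthonormal expansion $\sum_k\mu_{ik}\mathrm{He}_k/\sqrt{k!}$. Further convolution cannot increase total variation. So the laws of $X_p$ under $J=i$ and $J=i'$ are at total variation distance at most $\frac12\|\mu_i-\mu_{i'}\|_2$.

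Let $d=\lceil2\log_2n\rceil+2$, and divide $[-1,1]$ into intervals of length $1/(dn^2)$. Classify each $i$ by the intervals that contain $\mu_{i1},\dots,\mu_{id}$. There are at most $M=(2dn^2)^d\le\exp(C\log^2n)$ classes. Within a class,
$$\|\mu_i-\mu_{i'}\|_2\le n^{-2}+2^{2-d}\le2n^{-2}.$$
The corresponding laws $\mathbb P_i$ and $\mathbb P_{i'}$ of the data are therefore within $1/n$ in total variation.

Compare each $\mathbb P_i$ with a fixed representative of its class. The events $\{\hat J=i\}$ are disjoint, so $\sum_i\mathbb P_i(\hat J=i)\le M+(p-1)/n$. Dividing by $p-1$ proves the claim. ∎

*Proof of Proposition 5.2.* Start with a forest made of two copies of the path
$$r_1\to c_1\leftarrow r_2\to c_2\leftarrow\cdots\to c_{q-1}\leftarrow r_q,$$
and mark the vertices of the second copy with primes. All coefficients equal one. Each root error is centered uniform with variance $1/4$. Each sink error is the sum of two independent such variables.

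Model $(k,l)$ adds the edge $r_k\to c'_l$ and removes one of the two summands from the error of $c'_l$. These $q(q-1)$ polytree models have the stated properties.

In model $(k,l)$, the error of $r_k$ takes the place of the removed summand. A query therefore has the same answer as in the forest unless it contains both $c'_l$ and one of $r_k,c_{k-1},c_k$. A $K$-query meets this condition for at most $2K^2$ pairs $(k,l)$.

Fix the randomness of the algorithm and run it on the answers from the forest. For all but at most $2K^2Q$ models, the actual run is identical to this one. Its output is correct for at most one of them. Averaging over the randomness completes the proof. ∎
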